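\documentclass[aps,prapplied,onecolumn,longbibliography]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}
\newcommand{\Win}{W^{\mathrm{in}}}
\newcommand{\Wth}{W^{\mathrm{th}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Dimension-Free Shrinkage Law for Nonlinear Thermal Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
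The readout rank $d$ of a noisy reservoir splits into an information-processing capacity $C_{\mathrm{ip}}$ and an innovation capacity $C_{\mathrm{i}}$. Polloreno computed this split as a function of temperature for linear-Gaussian reservoirs. We study how far that law extends to nonlinear dynamics when a white input of intensity $P$ shares its ports with Johnson-Nyquist noise at temperature $T$. The linear law is then $C_{\mathrm{ip}}=\rho d$, with $\rho=P/(P+T)=1-\varepsilon$. We prove that every overdamped reservoir with a convex energy and full-state readout satisfies $c_\star\rho d\le C_{\mathrm{ip}}\le\rho d$ for a universal constant $c_\star>0$, whatever its dimension, anharmonicity or spread of time scales. The proof bounds linear memory from below by the Gibbs entropy and applies the slicing theorem. At most $64\varepsilon d/\tau^2$ readout directions have innovation fraction $\tau$ or more, and a reservoir built from an error-correcting code attains the order $\varepsilon d$ for every fixed $\tau<1$. For isotropic wells, $C_{\mathrm{i}}$ is at most twice its linear value, and the factor two is optimal. Neither convexity nor overdamping can be dropped: the capacity of a Duffing reservoir tends to zero, at any fixed signal-to-noise ratio, as a barrier is raised or as the damping is removed.
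\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A physical reservoir computer lets the dynamics of a device transform an input signal and trains only a linear readout. Its information-processing capacity $\IPC$ adds up the accuracy of that readout over an orthonormal family of tasks~\cite{dambre}. Noise pushes $\IPC$ below the readout rank $d$~\cite{hu,note,massar}. Polloreno~\cite{source} identified the deficit as the innovation capacity $\IC$, spent on tasks orthogonal to the input, and proved that $\IPC+\IC=d$. For linear-Gaussian reservoirs with Johnson-Nyquist noise, that work gives the shrinkage law $\IPC(T)=\sum_k(1+T\lambda_k)^{-1}$, where the $\lambda_k$ are generalized eigenvalues of the noise and signal covariances. Its nonlinear example, a Duffing oscillator, is described by a fitted covariance model.

The general results known to us for noisy nonlinear reservoirs are identities and upper bounds. They express $\IPC$ through a noise-to-signal or consistency spectrum that must still be measured~\cite{hu,note,consistency,kotoku}. There are reasons to doubt that a general lower bound exists. Nonlinearity tends to degrade memory~\cite{dambre,inubushi}, the linear memory of a saturating network can be changed drastically by rescaling its input~\cite{ballarin}, and noise can move capacity between polynomial degrees~\cite{kotoku}.

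We prove such a lower bound for overdamped dynamics in a convex energy landscape. We assume throughout that the input is white and enters through the same ports as the thermal noise, and we let $\rho=1-\eps$ be the input's share of the total drive. Our main result is
\begin{equation}
\label{eq:main}
c_\star\,\rho\,d\ \le\ \IPC\ \le\ \rho\,d ,
\end{equation}
where the right side is the linear law and $c_\star>0$ is universal. The constant comes from Klartag and Lehec's solution of the slicing problem~\cite{slicing}. A recently announced sharp form of that theorem~\cite{sharp} gives $c_\star=1/(2\pi e)$. Reference~\cite{source} assumes a bounded isotropic constant in order to pass from capacity to entropy. Here convexity supplies that bound for the Gibbs law, and we pass from entropy to capacity.

Section~\ref{sec:linear} sets up the model and its linear case. In Sec.~\ref{sec:duffing} we show that \eqref{eq:main} fails for a double well and for a weakly damped single well. Section~\ref{sec:single} proves \eqref{eq:main}. The proof compares the Langevin spectrum of the coordinate functions with estimation in Gaussian noise, an idea used for isoperimetry in Ref.~\cite{polylog}. We make the comparison at a separate noise level for each mode, which removes all dependence on time scales. Section~\ref{sec:geometry} treats low temperature. It determines the largest possible dimension of the $\tau$-innovation subspace of Ref.~\cite{source}, up to a factor depending only on $\tau$, and the optimal bound $\IC\le2\eps d$ for isotropic wells. Related work in probability includes qualitative synchronization by common noise~\cite{flandoli,assaraf} and derivative bounds for a different map from Brownian motion to a log-concave law~\cite{brownian}. The outside results that we use are stated in Appendix~\ref{app:tools}.

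\section{A linear motivating example}
\label{sec:linear}

Consider capacitors with charges $x\in\R^d$ and energy $U(x)$, connected by resistors with conductance matrix $M\succ0$. Each resistor carries a thermal source at temperature $T>0$ and, in series with it, a white input source of intensity $P>0$. With $k_B=1$,
\begin{equation}
\label{eq:physical}
\dd x=-M\nabla U(x)\,\dd t+\sqrt{2M}\,\big(\sqrt P\,\dd\Win+\sqrt T\,\dd\Wth\big),
\end{equation}
where $\Win$ and $\Wth$ are independent two-sided Brownian motions in $\R^d$. Put
\begin{equation}
\rho:=\frac{P}{P+T},\qquad \eps:=\frac{T}{P+T},\qquad W:=\sqrt\rho\,\Win+\sqrt\eps\,\Wth .
\end{equation}
In the coordinates $X=((P+T)M)^{-1/2}x$, with $V(X):=U(x)/(P+T)$, the equation becomes
\begin{equation}
\label{eq:langevin}
\dd X_t=-\nabla V(X_t)\,\dd t+\sqrt2\,\dd W_t .
\end{equation}
Every $V$ arises from some $U$ at the given $P$ and $T$, so we work with \eqref{eq:langevin}. All potentials below are smooth, have derivatives of at most polynomial growth, and grow at least linearly at infinity. We take the stationary solution, whose one-time law is $\mu\propto e^{-V}$, and translate coordinates so that $\E X_0=0$ when convenient.

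The readout is $X_0$. As in Ref.~\cite{source}, let $\langle\cdot\rangle$ denote conditional expectation given the input increments up to time $0$, and set
\begin{equation}
\Sigma:=\Cov(X_0),\qquad S:=\Cov\langle X_0\rangle,\qquad \Gamma:=\Sigma^{-1/2}S\,\Sigma^{-1/2}.
\end{equation}
Then $\IPC=\Tr\Gamma$ and $\IC=d-\Tr\Gamma$. The eigenvalues $\nu_1\ge\dots\ge\nu_d$ of $I-\Gamma$ are the innovation fractions, and
\begin{equation}
L_\tau:=\#\{j:\nu_j\ge\tau\}
\end{equation}
is the dimension of the $\tau$-innovation subspace. The capacities and the $\nu_j$ do not change under invertible linear maps of the readout.

If $V$ is quadratic, then $X_0$ is a linear functional of $W$. The input supplies a share $\rho$ of its covariance, so
\begin{equation}
\label{eq:linear}
\Gamma=\rho I,\qquad \IPC=\rho d,\qquad \IC=\eps d,\qquad L_\tau=0\quad\text{for }\tau>\eps .
\end{equation}
This is the shrinkage law of Ref.~\cite{source} with every $\lambda_k=1/P$. We now ask which parts of \eqref{eq:linear} survive nonlinearity.

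\section{Capacity Collapse in Duffing Reservoirs}
\label{sec:duffing}

This section gives two examples in which none of the capacity survives. Both use the white drive of Sec.~\ref{sec:linear}, which differs from the carrier-modulated protocol simulated in Ref.~\cite{source}.

\subsection{Repeated trials}

Let $\widetilde X$ be a second trial, conditionally independent of $X$ given the input path. The pair $(X,\widetilde X)$ is stationary and solves two copies of the equation of motion, driven by Brownian motions with correlation $\rho$. For $f,g\in L^2(\mu)$,
\begin{equation}
\label{eq:trials}
\E\big[f(X_0)g(\widetilde X_0)\big]=\E\big[\langle f(X_0)\rangle\langle g(X_0)\rangle\big],
\qquad
\big\|\langle f(X_0)\rangle\big\|_2\le\|f\|_{L^{1+\rho}(\mu)} .
\end{equation}
The identity follows from conditional independence and causality. For the inequality, note that $(X,W)$ is independent of $\sqrt\eps\,\Win-\sqrt\rho\,\Wth$. Hence $\langle f(X_0)\rangle=\langle\E[f(X_0)\mid W]\rangle$, and hypercontractivity \eqref{eq:nelson} applies.

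\subsection{Overdamped double well}

\begin{proposition}[Collapse from bistability]
\label{prop:double}
Fix $\rho\in(0,1)$ and let $V(x)=\beta(x^2-1)^2$ in \eqref{eq:langevin}, with $d=1$. Then $\IPC\to0$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Let $\psi$ be the odd function with
\[
\psi'(x)=e^{V(x)}\int_x^\infty y\,e^{-V(y)}\dd y=\frac12e^{V(x)}\int_{x^2-1}^\infty e^{-\beta s^2}\dd s ,
\]
so that $\psi''-V'\psi'=-x$. With $b=\frac14\sqrt{\pi/\beta}$, we have $be^V\le\psi'\le2be^V$ on $[-1,1]$ and $0<\psi'\le b$ elsewhere. Since $\int e^{-V}$ is of order $\beta^{-1/2}$,
\[
\psi(1)=e^{\beta+o(\beta)},\qquad \int(\psi')^{1+\rho}\,\dd\mu\le e^{\rho\beta+o(\beta)} .
\]
It\^o's formula for $\psi(X)\psi(\widetilde X)$, stationarity and \eqref{eq:trials} give
\[
\E[X_0\psi(\widetilde X_0)]=\rho\,\E[\psi'(X_0)\psi'(\widetilde X_0)]\le e^{2\rho\beta/(1+\rho)+o(\beta)}=o(\psi(1)).
\]
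For $\beta\ge1$ we have $\psi'\le e^{9\beta/16}$ on $\{|x|\ge1/2\}$. Also $|\psi|\le\psi(1)$ on $[-1,1]$, and $\mu$ concentrates at $\pm1$ with bounded moments. Therefore $\|\psi/\psi(1)-x\|_{L^2(\mu)}\to0$. It follows that $S=\E[X_0\widetilde X_0]\to0$, while $\Sigma\to1$.
\end{proof}

\subsection{Weakly damped single well}

Next we keep the well convex and add inertia:
\begin{equation}
\label{eq:duffing}
\dd q=p\,\dd t,\qquad \dd p=-(q+\beta q^3+\delta p)\,\dd t+\sqrt{2\delta}\,\dd W .
\end{equation}
The readout is $X=(q,p)$. Its stationary law is proportional to $e^{-E}$, where $E=p^2/2+q^2/2+\beta q^4/4$, for every $\delta>0$. When $\beta=0$ the capacity is $2\rho$. When $\beta>0$, two trials with different energies drift out of phase. This mechanism is familiar from shear-induced chaos~\cite{shear}.

\begin{proposition}[Collapse from inertia]
\label{prop:inertia}
Fix $\rho\in(0,1)$ and $\beta>0$ in \eqref{eq:duffing}. Then $\IPC\to0$ as $\delta\to0$.
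\end{proposition}

\begin{proof}
The pair of trials has generator $\mathcal H+\delta\mathcal D$, where $\mathcal H$ generates two uncoupled Hamiltonian flows and
\[
\mathcal D=\partial_p^2+\partial_{\tilde p}^2+2\rho\,\partial_p\partial_{\tilde p}-p\,\partial_p-\tilde p\,\partial_{\tilde p}.
\]
Its stationary laws $\pi_\delta$ have fixed marginals. They are therefore tight, and their second moments converge along weakly convergent sequences. It suffices to show that every limit $\pi$ as $\delta\to0$ satisfies $\int X\widetilde X^\top\dd\pi=0$.

For $f\in C_c^\infty(\R^4)$ we have $\int(\mathcal H+\delta\mathcal D)f\,\dd\pi_\delta=0$. Thus $\int\mathcal Hf\,\dd\pi=0$, and $\pi$ is invariant under the Hamiltonian flow. If $f$ depends only on $(E,\widetilde E)$, then $\mathcal Hf=0$, and we also obtain $\int\mathcal Df\,\dd\pi=0$.

The orbit with energy $E>0$ and amplitude $q_{\max}(E)$ has period
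\[
\mathcal T(E)=4\int_0^{\pi/2}\Big(1+\tfrac12\beta\,q_{\max}(E)^2(1+\sin^2\theta)\Big)^{-1/2}\dd\theta ,
\]
so $\mathcal T'<0$. Fix a rational $r>0$ and set $F=\mathcal T(E)-r\mathcal T(\widetilde E)$. Take $f=\zeta(E,\widetilde E)\sqrt{F^2+a^2}$, with $0\le\zeta\in C_c^\infty((0,\infty)^2)$. Uniformly in $a\in(0,1]$,
\[
\mathcal Df\ \ge\ (1-\rho)\,\zeta\,\frac{a^2}{(F^2+a^2)^{3/2}}\,\mathcal T'(E)^2p^2-O(1).
\]
The fraction equals $1/a$ on $\{F=0\}$. Integrating against $\pi$ and letting $a\to0$ gives $\int_{\{F=0\}}\zeta\,\mathcal T'(E)^2p^2\,\dd\pi=0$. Since $p$ and $\tilde p$ are nonzero almost surely, $\pi(F=0)=0$.

The two periods are thus incommensurate $\pi$-almost surely. The time average of $X\widetilde X^\top$ along the flow is then the product of the two orbit means, which vanish by symmetry. Invariance of $\pi$ and dominated convergence finish the proof.
\end{proof}

\section{Predictable Capacity of a Single Well}
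\label{sec:single}

We now exclude both mechanisms and show that no collapse is possible in any dimension.

\begin{definition}[Single-well reservoir]
A single-well reservoir is the stationary solution of \eqref{eq:langevin} for a convex potential $V$.
\end{definition}

No bound on the curvature of $V$ enters our estimates. The first lemma compares a reservoir with a copy held by a weak spring. It is a stationary version of Tikhonov regularization for monotone operators.

\begin{lemma}[Spring comparison]
\label{lem:spring}
Let $X$ be a single-well reservoir, $A\in\R^{k\times d}$ and $\alpha>0$. Let $Y$ be an adapted solution of \eqref{eq:langevin}, jointly stationary with $X$, for the potential $V(x)+\frac\alpha2|Ax|^2$. Suppose that its driving Brownian motion has cross-variation $rI\,\dd t$ with $W$. Then
\begin{equation}
\E|A(X_0-Y_0)|^2\le\E|AX_0|^2-\E|AY_0|^2+\frac{4d(1-r)}{\alpha}.
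\end{equation}
\end{lemma}

\begin{proof}
By stationarity, the drift of $|X-Y|^2$ has mean zero:
\[
0=-2\,\E\big[(X-Y)\cdot(\nabla V(X)-\nabla V(Y))\big]+2\alpha\,\E\big[A(X-Y)\cdot AY\big]+4d(1-r).
\]
The first term is nonpositive by convexity. Now use $2A(X-Y)\cdot AY=|AX|^2-|AY|^2-|A(X-Y)|^2$.
\end{proof}

\begin{lemma}[Decomposition by degree]
\label{lem:chaos}
The state $X_0$ of a single-well reservoir is a function of the past increments of $W$. It is the $L^2$ limit, as $\alpha\to0$, of the states $X^\alpha_0$ obtained from the potentials $V+\frac\alpha2|x|^2$ and the same $W$. If $G_n$ is the covariance of the component of $X_0$ in the $n$th Wiener chaos, then
\begin{equation}
\label{eq:chaos}
\Sigma=\sum_{n\ge1}G_n,\qquad S=\sum_{n\ge1}\rho^nG_n .
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha>0$, solutions with the same drive approach each other at least as fast as $e^{-\alpha t}$. Starting in the remote past therefore defines a stationary solution $X^\alpha$ that is a causal function of $W$. Lemma~\ref{lem:spring} with $A=I$ and $r=1$ gives $\E|X_0-X^\alpha_0|^2\le\E|X_0|^2-\E|X_0^\alpha|^2$. The right side involves only the two Gibbs laws, and it tends to zero by dominated convergence. This proves the first two claims. Equation~\eqref{eq:chaos} follows from orthogonality of the chaoses and Mehler's formula \eqref{eq:nelson}.
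\end{proof}

The tasks of degree $n$ in the input thus receive capacity $\rho^n\Tr(\Sigma^{-1}G_n)$. To identify $G_1$, let $\mathcal K=-\Delta+\nabla V\cdot\nabla$. This operator is self-adjoint on $L^2(\mu)$, its quadratic form is $\int|\nabla f|^2\dd\mu$, and $e^{-s\mathcal K}$ is the transition semigroup~\cite{bgl}. Let $\mathsf M$ be the matrix-valued spectral measure of the centered coordinate functions, so that $\E[X_sX_0^\top]=\int e^{-\omega s}\,\mathsf M(\dd\omega)$ for $s\ge0$. Define the symmetric response matrix
\begin{equation}
\label{eq:response}
R(s):=\int\omega\,e^{-\omega s}\,\mathsf M(\dd\omega),\qquad\text{so that}\qquad R(0)=I,\qquad\int_0^\infty R(s)\,\dd s=\Sigma .
\end{equation}
The last identity holds because the kernel of $\mathcal K$ consists of constants.

\begin{lemma}[Fluctuation-dissipation form of linear memory]
\label{lem:response}
The first-chaos component of $X_0$ is $\sqrt2\int_{-\infty}^0R(-s)\,\dd W_s$. In particular, $G_1=2\int_0^\infty R(s)^2\,\dd s\succ0$.
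\end{lemma}

\begin{proof}
Since $\mathcal Kx_j=\partial_jV$, we have $\E[X_0\nabla V(X_{-s})^\top]=R(s)$. Also $\E[X_0(X_0-X_{-t})^\top]=\int_0^tR(s)\,\dd s$. Integrating \eqref{eq:langevin} over $[-t,0]$ gives
\[
\sqrt2\,\E\big[X_0(W_0-W_{-t})^\top\big]=2\int_0^tR(s)\,\dd s
\]
for every $t>0$, which determines the first-chaos kernel. Positivity follows from $R(0)=I$ and continuity.
\end{proof}

The next lemma shows that a direction with little linear memory is easy to estimate from a blurred image of the state. Let $\xi$ be an independent standard Gaussian vector in $\R^d$ and put $Y_t:=\sqrt t\,X_0+\xi$.

\begin{lemma}[Linear memory bounds estimation error]
\label{lem:mmse}
For every unit vector $\theta$ and every $t>0$,
\begin{equation}
\E\Var(\theta\cdot X_0\mid Y_t)\le\min\Big\{\sqrt{\theta^\top G_1\theta/t},\ 1/t\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Given $Y_t$, the law of $X_0$ has a potential with Hessian $\nabla^2V+tI\succeq tI$. By \eqref{eq:bl},
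\begin{equation}
\label{eq:posterior}
\E\Var(g(X_0)\mid Y_t)\le\frac1t\int|\nabla g|^2\dd\mu
\end{equation}
for all $g$ in the form domain of $\mathcal K$. Applying this to $f(x)=\theta\cdot x$ gives the bound $1/t$.

For the other bound, write $f=(f-g)+g$ with $g=t(t+\mathcal K)^{-1}f$, and apply \eqref{eq:posterior} only to $g$. The spectral theorem gives
\begin{align*}
\E\Var(f(X_0)\mid Y_t)
&\le2\|f-g\|_{L^2(\mu)}^2+\frac2t\int|\nabla g|^2\dd\mu\\
&=2\int\frac{\omega^2+t\omega}{(\omega+t)^2}\,\theta^\top\mathsf M(\dd\omega)\theta
=2\int_0^\infty e^{-ts}\,\theta^\top R(s)\theta\,\dd s .
\end{align*}
By Cauchy-Schwarz and Lemma~\ref{lem:response}, the last expression is at most $2(2t)^{-1/2}(\theta^\top G_1\theta/2)^{1/2}$.
\end{proof}

Let $h$ denote differential entropy in nats. With $h_\star$ the universal constant in the slicing inequality \eqref{eq:slicing}, set $c_\star:=e^{2h_\star}/(2\pi e^3)$.

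\begin{theorem}[Dimension-free shrinkage law]
\label{thm:main}
Every single-well reservoir satisfies
\begin{equation}
\label{eq:entropy-memory}
(\det G_1)^{1/d}\ \ge\ \frac{e^{2h(X_0)/d}}{2\pi e^3}.
\end{equation}
Moreover $\Gamma\preceq\rho I$ and $(\det\Gamma)^{1/d}\ge c_\star\rho$, so
\begin{equation}
c_\star\,\frac{Pd}{P+T}\ \le\ \IPC\ \le\ \frac{Pd}{P+T}.
\end{equation}
The lower bound already holds for the tasks that are linear in the input. The upper bound is attained if and only if $V$ is quadratic.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_d>0$ be the eigenvalues of $G_1$ and take $t\ge\max_j1/g_j$. Apply the identity \eqref{eq:immse}, and use Lemma~\ref{lem:mmse} along each eigenvector:
\[
2I(X_0;Y_t)\le\sum_{j=1}^d\Big(\int_0^{1/g_j}\sqrt{\frac{g_j}{s}}\,\dd s+\int_{1/g_j}^t\frac{\dd s}{s}\Big)=2d+d\log t+\log\det G_1 .
\]
Adding an independent vector does not decrease entropy, so
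\[
2I(X_0;Y_t)=2h(Y_t)-d\log(2\pi e)\ge2h(X_0)+d\log t-d\log(2\pi e).
\]
Together these inequalities give \eqref{eq:entropy-memory}.

The law $\mu$ is log-concave, so \eqref{eq:slicing} yields $\det(\Sigma^{-1}G_1)\ge c_\star^d$. By \eqref{eq:chaos}, $\rho G_1\preceq S\preceq\rho\Sigma$. This proves both statements about $\Gamma$. The arithmetic-geometric mean inequality gives $\IPC\ge\rho\Tr(\Sigma^{-1}G_1)\ge c_\star\rho d$.

If $\IPC=\rho d$, then $G_n=0$ for all $n\ge2$, so $X_0$ is Gaussian and $V$ is quadratic. The converse is \eqref{eq:linear}.
\end{proof}

\begin{corollary}[Heating and partial readout]
\label{cor:partial}
For a fixed convex $U$ in \eqref{eq:physical} and any $T_1,T_2>0$,
\begin{equation}
\IPC(T_2)\le\frac1{c_\star}\,\frac{P+T_1}{P+T_2}\,\IPC(T_1).
\end{equation}
Every linear readout of rank $k$ has capacity at least $c_\star^{\,d/k}\rho k$.
\end{corollary}

\begin{proof}
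The first claim combines the two bounds of Theorem~\ref{thm:main}. For the second, the capacity is the trace of $\Gamma$ on a $k$-dimensional subspace, so it is at least the sum of the $k$ smallest eigenvalues. Their product is at least $(c_\star\rho)^d/\rho^{d-k}$, and the arithmetic-geometric mean inequality applies.
\end{proof}

\section{Innovation Geometry at Low Temperature}
\label{sec:geometry}

Theorem~\ref{thm:main} gives $\nu_j\ge\eps$ for every $j$, but it does not show that $\IC/d$ is small when $\eps$ is small. This section proves two such bounds and gives a matching example for each.

\subsection{Dimension of the $\tau$-innovation subspace}

\begin{theorem}[Innovation spectrum of a single well]
\label{thm:spectrum}
For every single-well reservoir and every $k\le d$,
\begin{equation}
\label{eq:topk}
\nu_1+\dots+\nu_k\le8\sqrt{\eps kd}.
\end{equation}
In particular, $\IC\le8\sqrt\eps\,d$ and $L_\tau\le64\,\eps d/\tau^2$.
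\end{theorem}

\begin{proof}
Let the rows of $Q\in\R^{k\times d}$ be orthonormal eigenvectors of $I-\Gamma$ for $\nu_1,\dots,\nu_k$, and put $A=Q\Sigma^{-1/2}$. Then $AX_0$ is centered and log-concave, with identity covariance.

Let $Y$ be the single-well reservoir with potential $V+\frac\alpha2|Ax|^2$, driven by $\Win$ in place of $W$. By Lemma~\ref{lem:chaos}, $Y_0$ is a function of the input history. Conditional expectation is the best such predictor, so
\[
\nu_1+\dots+\nu_k=\E|AX_0-\langle AX_0\rangle|^2\le\E|A(X_0-Y_0)|^2 .
\]
The law of $AY_0$ is that of $AX_0$ reweighted by $e^{-\alpha|y|^2/2}$. Lemma~\ref{lem:tilt} therefore gives $\E|AX_0|^2-\E|AY_0|^2\le4\alpha k$. Apply Lemma~\ref{lem:spring} with $r=\sqrt\rho\ge1-\eps$ to obtain
\[
\nu_1+\dots+\nu_k\le4\alpha k+\frac{4\eps d}{\alpha}.
\]
The choice $\alpha=\sqrt{\eps d/k}$ proves \eqref{eq:topk}. The other claims follow by taking $k=d$ and $k=L_\tau$.
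\end{proof}

A linear reservoir has $L_\tau=0$ once $\eps<\tau$. We now show that a convex one can have of order $\eps d$ directions that carry almost nothing but innovation. The construction divides a well into exponentially many cells, and a fast coordinate reports a sign attached to the occupied cell. It is motivated by the noise sensitivity of the maximizer in random energy models~\cite{chatterjee}.

\begin{theorem}[A matching reservoir]
\label{thm:code}
For each $\tau\in(0,1)$ there is $c_\tau>0$ such that, for all $\eps\in(0,1)$ and all $d$, some single-well reservoir in $\R^d$ has $L_\tau\ge\lfloor c_\tau\eps d\rfloor$.
\end{theorem}

\begin{proof}
It suffices to build a reservoir of dimension $O_\tau(1/\eps)$ with one readout whose predictable fraction is below $1-\tau$. Independent copies, padded with quadratic coordinates, then give the claim. Let $\phi(y)=\sqrt{1+y^2}$ and let $v$ be the variance of the law proportional to $e^{-\phi}$. Fix $\lambda\ge2$ so large that
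\begin{equation}
\label{eq:lambda}
\frac2{\lambda-1}+\frac{64v}{\lambda}<1-\tau .
\end{equation}

\emph{The slow well.} By the Gilbert-Varshamov bound~\cite{varshamov}, there is $c=c(\lambda)>0$ with the following property. For all large $k$ there is a binary linear code, written as a subgroup $\mathcal C\subset\{\pm1\}^k$, with $|\mathcal C|\ge e^{ck}$ and $\sigma\cdot\sigma'\le k/(2+2\lambda)$ for distinct codewords. Replacing any constant coordinate by a copy of a nonconstant one, we may assume $\sum_{\sigma\in\mathcal C}\sigma=0$. For $z$ in the real span of $\mathcal C$, define
\[
V_0(z)=\lambda\log\sum_{\sigma\in\mathcal C}e^{\sigma\cdot z},\qquad
p_\sigma(z)=\frac{e^{\sigma\cdot z}}{\sum_{\sigma'}e^{\sigma'\cdot z}},\qquad
\bar\sigma(z)=\sum_\sigma p_\sigma(z)\,\sigma .
\]
The potential $V_0$ is convex, has bounded derivatives, and grows linearly on this span. Let $Z$ be its reservoir. Sign changes by codewords preserve $V_0$ and permute the $p_\sigma$ transitively, so $\E p_\sigma(Z_0)=1/|\mathcal C|$.

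Integration by parts gives $\E\Delta V_0=\E|\nabla V_0|^2$, which reads $\lambda(k-\E|\bar\sigma|^2)=\lambda^2\E|\bar\sigma|^2$. Hence $\E|\bar\sigma|^2=k/(1+\lambda)$. Since $|\bar\sigma|^2\le k\sum_\sigma p_\sigma^2+k/(2+2\lambda)$, we obtain
\begin{equation}
\label{eq:condense}
\E\sum_\sigma p_\sigma(Z_0)^2\ge\frac1{2+2\lambda}\ge\frac1{4\lambda}.
\end{equation}

\emph{A sensitive observable.} For signs $s_\sigma\in\{\pm1\}$, put
\[
u=\frac\lambda2\sum_\sigma s_\sigma p_\sigma,\qquad a=\|u(Z_0)\|_2^2,\qquad b=\|\langle u(Z_0)\rangle\|_2^2 .
\]
Average over independent uniform signs. By \eqref{eq:condense}, the mean of $a$ is at least $\lambda/16$. By \eqref{eq:trials} and $0\le p_\sigma\le1$, the mean of $b$ is at most
\[
\frac{\lambda^2}{4}\,|\mathcal C|^{\,1-2/(1+\rho)}\le\frac{\lambda^2}{4}\,e^{-c\eps k/2}.
\]
This is at most $1/32$ for a suitable $k=O_\tau(1/\eps)$. We may then fix signs for which
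\begin{equation}
\label{eq:signs}
a\ge\lambda b+\lambda/32 .
\end{equation}

\emph{The fast coordinate.} With $\bar s=\sum_\sigma s_\sigma p_\sigma$, differentiation gives
\[
\nabla^2V_0=\lambda\sum_\sigma p_\sigma(\sigma-\bar\sigma)(\sigma-\bar\sigma)^\top,\qquad
\nabla^2u=\frac\lambda2\sum_\sigma p_\sigma(s_\sigma-\bar s)(\sigma-\bar\sigma)(\sigma-\bar\sigma)^\top .
\]
Thus $-\nabla^2V_0\preceq\nabla^2u\preceq\nabla^2V_0$. For $\ell>0$, add a coordinate $x\in\R$ and set
\[
V(x,z)=V_0(z)+\phi(y),\qquad y=x/\ell-u(z).
\]
The Hessian of $V$ is $\phi''(y)\nabla y\nabla y^\top$ plus the block $\nabla^2V_0-\phi'(y)\nabla^2u$. Since $|\phi'|\le1$, the potential $V$ is convex. Under its Gibbs law, $z$ and $y$ are independent, $z$ has the law of $Z_0$, and $y$ is centered with variance $v$. The equations of motion are
\[
\dd x=-\ell^{-1}\phi'(y)\,\dd t+\sqrt2\,\dd W^x,\qquad
\dd z=\big(-\nabla V_0(z)+\phi'(y)\nabla u(z)\big)\dd t+\sqrt2\,\dd W^z .
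\]

Drive $Z$ by $W^z$. We claim that $z_0\to Z_0$ in $L^2$ as $\ell\to0$. For $\hat z=z+\ell x\nabla u(z)$, the two terms $\phi'(y)\nabla u\,\dd t$ cancel, leaving
\[
\dd\hat z=-\nabla V_0(z)\,\dd t+\sqrt2\,\dd W^z+\sqrt2\,\ell\,\nabla u(z)\,\dd W^x+\ell x\,\dd[\nabla u(z)] .
\]
All derivatives of $u$ and $V_0$ are bounded. Hence $\hat z$ solves the equation of $Z$ up to drift and diffusion coefficients that are $O(\ell)$ in $L^2$. With $Z^\alpha$ as in Lemma~\ref{lem:chaos}, the calculation of Lemma~\ref{lem:spring} gives, for fixed $\alpha>0$,
\[
\limsup_{\ell\to0}\E|\hat z_0-Z_0^\alpha|^2\le\E|Z_0|^2-\E|Z_0^\alpha|^2 .
\]
Letting $\alpha\to0$ proves the claim.

Finally, consider the readout $x/\ell=u(z)+y$. Its predictable variance is at most $2b+2v+o(1)$ as $\ell\to0$. Since $(\E u(Z_0))^2\le b$, its total variance is at least $a-b$, which is at least $(\lambda-1)b+\lambda/32$ by \eqref{eq:signs}. By \eqref{eq:lambda}, the ratio is below $1-\tau$ for small $\ell$.
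\end{proof}

The same example shows that the dependence on $d/k$ in Corollary~\ref{cor:partial} cannot be removed altogether.

\subsection{Mean degree and the optimal factor two}

The numbers $w_n:=\Tr(\Sigma^{-1}G_n)/d$ form a probability distribution on degrees, and $\IPC=d\sum_nw_n\rho^n$. Define the anisotropy, in the coordinates of \eqref{eq:langevin}, by
\begin{equation}
\kappa:=\frac1d\sqrt{\Tr\Sigma\;\Tr\Sigma^{-1}}\ \ge\ 1 .
\end{equation}
It is at most the square root of the condition number of $\Sigma$. We call the well isotropic if $\Sigma$ is a multiple of the identity, in which case $\kappa=1$. Every one-dimensional well is isotropic. The next proof compares the Helffer-Sj\"ostrand representation of the covariance~\cite{hs} with its two-sided analogue.

\begin{theorem}[Mean degree of a single well]
\label{thm:degree}
Every single-well reservoir satisfies $\sum_nn\,w_n\le2\kappa$. Consequently,
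\begin{equation}
\label{eq:kappa}
\rho^{2\kappa}d\le\IPC\le\rho d,\qquad \eps d\le\IC\le2\kappa\,\eps d .
\end{equation}
\end{theorem}

\begin{proof}
Under the approximation of Lemma~\ref{lem:chaos}, $\Sigma$ and each $G_n$ converge. By Fatou's lemma we may therefore assume $H:=\nabla^2V\succeq\alpha I$ for some $\alpha>0$.

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=-H(X_t)J_{s,t}$ with $J_{s,s}=I$, so that $\|J_{s,t}\|\le e^{-\alpha(t-s)}$. The Malliavin derivative of $X_0$ at time $-s$ is $\sqrt2J_{-s,0}$. To see this, differentiate the solution started at a finite past time with respect to its drive, and pass to the limit using the exponential bound. Write $J_s=J_{0,s}$. Stationarity, \eqref{eq:malliavin}, Lemma~\ref{lem:response} and \eqref{eq:response} give
\begin{equation}
\label{eq:J}
\sum_nn\,G_n=2\int_0^\infty\E[J_sJ_s^\top]\,\dd s,\qquad \bar J:=\int_0^\infty\E[J_s^\top]\,\dd s=\Sigma .
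\end{equation}

Suppose first that $H$ is bounded. On $L^2(\mu;\R^{d\times d})$, with inner product $(F,F')=\int\Tr(F^\top F')\,\dd\mu$, define the self-adjoint operators
\[
\mathcal A_1F=\mathcal KF+HF,\qquad \mathcal A_2F=\mathcal KF+HF+FH .
\]
The Feynman-Kac formula gives
\[
e^{-s\mathcal A_1}F(x)=\E[J_s^\top F(X_s)\mid X_0=x],\qquad
e^{-s\mathcal A_2}F(x)=\E[J_s^\top F(X_s)J_s\mid X_0=x].
\]
Since $H\succeq\alpha I$, we have $\mathcal A_2\ge\mathcal A_1\ge\alpha$, and hence $0\le\mathcal A_2^{-1}\le\mathcal A_1^{-1}$. Regard $I$ and $\Sigma^{-1}$ as constant functions. By Cauchy-Schwarz,
\begin{equation}
\label{eq:twosided}
\begin{aligned}
\int_0^\infty\E\Tr(J_s^\top\Sigma^{-1}J_s)\,\dd s=(I,\mathcal A_2^{-1}\Sigma^{-1})
&\le(I,\mathcal A_1^{-1}I)^{1/2}\,(\Sigma^{-1},\mathcal A_1^{-1}\Sigma^{-1})^{1/2}\\
&=\big[\Tr\bar J\;\Tr(\Sigma^{-1}\bar J\,\Sigma^{-1})\big]^{1/2}.
\end{aligned}
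\end{equation}
This argument does not use that $H$ is the Hessian of $V$. If $H$ is unbounded, we may thus cap its eigenvalues at a level $j\ge\alpha$ in the definitions of $J$, $\mathcal A_1$ and $\mathcal A_2$, leaving $X$ unchanged. The two ends of \eqref{eq:twosided} converge as $j\to\infty$ by dominated convergence.

Substituting \eqref{eq:J} into \eqref{eq:twosided} gives $\sum_nn\,w_n\le2\kappa$. Jensen's inequality gives $\sum_nw_n\rho^n\ge\rho^{2\kappa}\ge1-2\kappa\eps$. The remaining inequalities in \eqref{eq:kappa} are in Theorem~\ref{thm:main}.
\end{proof}

The theorem also limits how nonlinear the computation can be. In an isotropic well, the tasks of degree at least $n\ge2$ receive total capacity at most $d/(n-1)$, however hard the well is driven.

\begin{proposition}[Hard walls attain the factor two]
\label{prop:box}
For every $\delta>0$ there is an isotropic convex potential $V$ on $\R^d$ such that $\IC\ge(2-\delta)\eps d$ for all sufficiently small $\eps$.
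\end{proposition}

\begin{proof}
Independent copies reduce the claim to $d=1$. Let $V_m(x)=x^{2m}+x^2/m$, with Gibbs law $\mu_m$ and variance $\Sigma_m$. For $\psi\in C_c^\infty(-1,1)$ we have $(1,\mathcal A_2^{-1}1)\ge2(1,\psi)-(\psi,\mathcal A_2\psi)$. Apply this with the Hessian capped, remove the cap, and use \eqref{eq:J}:
\[
\frac{\Sigma_m}{2}\sum_nn\,w_n\ \ge\ \int\big(2\psi-(\psi')^2-2V_m''\psi^2\big)\,\dd\mu_m .
\]
As $m\to\infty$, the law $\mu_m$ tends to the uniform law on $[-1,1]$, the variance tends to $1/3$, and $V_m''\to0$ uniformly on the support of $\psi$. The right side therefore tends to $\frac12\int_{-1}^1(2\psi-(\psi')^2)\,\dd x$. This approaches $1/3$ as $\psi\to(1-x^2)/2$ in $H^1_0$. Hence $\sum_nn\,w_n>2-\delta$ for some $m$. For that potential, monotone convergence gives
\[
\frac{\IC}{\eps}=\sum_nw_n\frac{1-\rho^n}{1-\rho}\ \longrightarrow\ \sum_nn\,w_n\qquad\text{as }\eps\to0.\qedhere
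\]
\end{proof}

\section{Conclusion}

With input and thermal noise entering through the same ports, the linear shrinkage law extends to every overdamped convex reservoir up to a universal factor (Theorem~\ref{thm:main}). It does not extend to reservoirs with barriers or with inertia (Propositions~\ref{prop:double} and~\ref{prop:inertia}). Nor does it extend mode by mode. For fixed $\tau$ and large $\eps d$, the largest possible $\tau$-innovation subspace has dimension of order $\eps d$ (Theorems~\ref{thm:spectrum} and~\ref{thm:code}). For isotropic wells, nonlinearity can at most double the innovation capacity, and hard walls approach that factor.

Our bounds leave two questions open. For anisotropic wells we have shown $\eps d\le\IC\le d\min\{2\kappa\eps,\,8\sqrt\eps\}$, and we do not know whether $\IC=O(\eps d)$ holds uniformly in $\kappa$. Corollary~\ref{cor:partial} gives monotonicity of $\IPC(T)$ only up to a constant, and we do not know whether it holds exactly. Colored or unmatched inputs would need other methods, since the stationary law is then in general not a Gibbs law.

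\appendix
\section{Technical tools}
\label{app:tools}

We use two theorems on log-concave random vectors $X\in\R^k$. The slicing theorem~\cite{slicing} bounds the isotropic constant $\|f\|_\infty^{1/k}\det\Cov(X)^{1/(2k)}$ of the density $f$ by a universal constant. Since $h(X)\ge-\log\|f\|_\infty$, there is a universal $h_\star\in\R$ such that
\begin{equation}
\label{eq:slicing}
h(X)\ge h_\star k+\tfrac12\log\det\Cov(X).
\end{equation}
The preprint~\cite{sharp} gives the optimal value $h_\star=1$. We use it only to quote a numerical value for $c_\star$. The thin-shell theorem~\cite{thin}, with the constant of Ref.~\cite{chen}, states that if $X$ is centered with identity covariance, then
\begin{equation}
\label{eq:thin}
\Var|X|^2\le8k .
\end{equation}

If a probability law has a potential with Hessian at least $tI$, the Brascamp-Lieb inequality~\cite{bl} gives
\begin{equation}
\label{eq:bl}
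\Var g\le t^{-1}\,\E|\nabla g|^2 .
\end{equation}
For square-integrable $X$ and $Y_t=\sqrt t\,X+\xi$, with $\xi$ an independent standard Gaussian vector, the mutual information is~\cite{gsv}
\begin{equation}
\label{eq:immse}
I(X;Y_t)=\frac12\int_0^t\E\Tr\Cov(X\mid Y_s)\,\dd s .
\end{equation}

We also use standard facts about Wiener space~\cite{nualart}. Let $I_n(f;W)$ be a multiple Wiener integral and let $F$ be a square-integrable function of $W$. Mehler's formula and Nelson's hypercontractive inequality give
\begin{equation}
\label{eq:nelson}
\E[I_n(f;W)\mid\Win]=\rho^{n/2}I_n(f;\Win),\qquad \|\E[F\mid\Win]\|_2\le\|F\|_{1+\rho}.
\end{equation}
If a vector $F$ has a square-integrable Malliavin derivative $D_sF$ and chaos covariances $G_n$, then its first-chaos kernel is $\E D_sF$, and
\begin{equation}
\label{eq:malliavin}
\sum_nn\,G_n=\int\E[D_sF\,(D_sF)^\top]\,\dd s .
\end{equation}

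The last lemma is a consequence of \eqref{eq:thin}. Brazitikos and Milman~\cite{bm} combine Gaussian tilts with the thin-shell theorem to obtain small-ball deviation bounds. We claim no novelty for the lemma and include a proof for completeness.

\begin{lemma}[A weak spring moves the second moment little]
\label{lem:tilt}
Let $X\in\R^k$ be centered and log-concave with identity covariance, and let $\E_s$ denote expectation after reweighting by $e^{-s|X|^2/2}$. Then $k-\E_\alpha|X|^2\le4\alpha k$ for all $\alpha\ge0$.
\end{lemma}

\begin{proof}
Let $m_s$ and $K_s$ be the reweighted mean and covariance, and set $b(s)=k-\E_s|X|^2$. Then $b(0)=0$ and $b'(s)=\frac12\Var_s|X|^2$. The reweighted law is log-concave, so \eqref{eq:thin} gives
\[
-\frac{\dd}{\dd s}\log\det K_s=\frac12\Cov_s\big(|K_s^{-1/2}(X-m_s)|^2,\,|X|^2\big)\le2\sqrt{k\,b'(s)} .
\]
Integrating and applying Cauchy-Schwarz,
\[
b(\alpha)\le k-\Tr K_\alpha\le-\log\det K_\alpha\le2\sqrt{k\alpha\,b(\alpha)} ,
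\]
which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Information processing capacity of dynamical systems, Sci. Rep. \textbf{2}, 514 (2012).
\bibitem{hu} F. Hu \emph{et al.}, Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks, Phys. Rev. X \textbf{13}, 041020 (2023).
\bibitem{note} A. M. Polloreno, R. R. W. Wang, and N. A. Tezak, A note on noisy reservoir computation, arXiv:2302.10862.
\bibitem{massar} R. Uma Ramachandran and S. Massar, Information processing capacity of stationary physical systems: Theory, data-efficient estimation methods, and photonic demonstration, arXiv:2605.19152.
\bibitem{source} A. M. Polloreno, Innovation capacity of dynamical learning systems, arXiv:2601.07257.
\bibitem{consistency} T. J\"ungling, T. Lymburn, and M. Small, Consistency capacity of reservoir computers, arXiv:2105.13473.
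\bibitem{kotoku} S. Kotoku \emph{et al.}, Reconstructing the information processing capacity of physical systems from noisy observations, arXiv:2609.11268.
\bibitem{inubushi} M. Inubushi and K. Yoshimura, Reservoir computing beyond memory-nonlinearity trade-off, Sci. Rep. \textbf{7}, 10199 (2017).
\bibitem{ballarin} G. Ballarin, L. Grigoryeva, and J.-P. Ortega, Memory capacity of nonlinear recurrent networks: Is it informative?, arXiv:2502.04832.
\bibitem{slicing} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.
\bibitem{sharp} OpenAI, A sharp entropy bound and the simplex inequality for isotropic constants, preprint (2026), github.com/openai/math.
\bibitem{polylog} B. Klartag and J. Lehec, Bourgain's slicing problem and KLS isoperimetry up to polylog, Geom. Funct. Anal. \textbf{32}, 1134 (2022).
\bibitem{flandoli} F. Flandoli, B. Gess, and M. Scheutzow, Synchronization by noise, arXiv:1411.1340.
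\bibitem{assaraf} R. Assaraf, B. Jourdain, T. Leli\`evre, and R. Roux, Computation of sensitivities for the invariant measure of a parameter dependent diffusion, arXiv:1509.01348.
\bibitem{brownian} D. Mikulincer and Y. Shenfeld, The Brownian transport map, Probab. Theory Relat. Fields \textbf{190}, 379 (2024).
\bibitem{shear} K. K. Lin and L.-S. Young, Shear-induced chaos, Nonlinearity \textbf{21}, 899 (2008).
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{chatterjee} S. Chatterjee, \emph{Superconcentration and Related Topics} (Springer, 2014).
\bibitem{varshamov} R. R. Varshamov, Estimate of the number of signals in error correcting codes, Dokl. Akad. Nauk SSSR \textbf{117}, 739 (1957).
\bibitem{hs} B. Helffer and J. Sj\"ostrand, On the correlation for Kac-like models in the convex case, J. Stat. Phys. \textbf{74}, 349 (1994).
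\bibitem{thin} B. Klartag and J. Lehec, Thin-shell bounds via parallel coupling, arXiv:2507.15495.
\bibitem{chen} Y. Chen and B. Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307, Theorem 1.1.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006), Chap. 1.
\bibitem{bm} S. Brazitikos and E. Milman, Thin-shell implies small-ball deviation via Gaussian tilts, arXiv:2608.20816.
\end{thebibliography}

\end{document}
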